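# Approximate Local Search by Discounting the Current Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a combinatorial minimization problem with $n$ elements and linear, nonnegative integer costs, and an oracle that searches a fixed neighborhood under any such costs. Orlin, Punnen, and Schulz proved that, for $0<\varepsilon\le 1$, an ε-local optimum can be reached from a solution of cost $K^0$ with $O(n\varepsilon^{-1}\min\{n\log n,\log K^0\})$ oracle calls. We give a short, self-contained proof of this bound by means of a simpler algorithm. Before each call, the elements of the current solution receive a small discount, so that any neighbor the oracle still prefers is a substantial improvement. The proof needs neither scaling phases nor the lemma of Goemans used in the original analysis. With a more careful choice of the discount, $O(n\varepsilon^{-1}\log(2/\varepsilon))$ calls suffice.

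## 1. Introduction

An instance of a linear *combinatorial optimization problem* is given by a family $\mathcal F$ of feasible subsets of $E=\{1,\dots,n\}$ and a vector $c$ of nonnegative integer costs. One wishes to minimize $c(S):=\sum_{e\in S}c_e$ over $S\in\mathcal F$. Rational costs reduce to this case by clearing denominators. Following Orlin, Punnen, and Schulz (2004), we assume that $c(S)>0$ for every feasible $S$. We also exclude the trivial case $n=1$.

A *neighborhood function* assigns to each $S\in\mathcal F$ a set $N(S)\subseteq\mathcal F$ that does not depend on the costs. For $\varepsilon>0$, a feasible solution $S$ is an *ε-local optimum* if
$$c(S)\le(1+\varepsilon)\,c(T)\qquad\text{for all }T\in N(S).$$

Neighborhoods may be exponentially large, and they are accessed only through a subroutine IMPROVE. Given $S\in\mathcal F$ and a nonnegative integer vector $w$, the call IMPROVE$(S,w)$ returns some $T\in N(S)$ with $w(T)<w(S)$, or reports that none exists. The difficulty is that we cannot choose $T$. The oracle may return a tiny improvement even when a large one is available.

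Let $\xi(n)$ be the time needed to find an initial solution $S^0$, and put $K^0:=c(S^0)$. Let $\zeta(n,\log c_{\max})$ bound the time of one call on a vector whose entries are at most $c_{\max}:=\max_e c_e$. This includes passing the vector, so $\zeta\ge n$. Arithmetic operations are counted at unit cost. In asymptotic bounds we take $\varepsilon\le1$ and read logarithms as being at least 1.

The main theorem of Orlin, Punnen, and Schulz (2004, Theorem 2.3) provides an ε-local optimum in time
$$O\bigl(\xi(n)+\zeta(n,\log c_{\max})\,n\,\varepsilon^{-1}\min\{n\log n,\ \log K^0\}\bigr).\tag{1.1}$$
This is a *fully polynomial-time ε-local optimization scheme* whenever $\xi$ and $\zeta$ are polynomial. They are polynomial for problems of the above kind in the class PLS of Johnson, Papadimitriou, and Yannakakis (1988).

**Related Work.** The algorithm of Orlin et al. has two nested loops. Each phase rounds all costs to a grid and runs local search on the rounded instance. Meanwhile it monitors the true cost, which may rise as well as fall, and it restarts on a finer grid once that cost has been halved. Moves within a phase are counted in the rounded costs, and phases are counted in the true costs.

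The strongly polynomial bound on the number of phases is taken from a lemma of Goemans on geometrically decreasing subset sums of a real vector (see Radzik 1993). For nonnegative vectors, such sequences of positive sums are known to have at most $n$ terms (see, e.g., Hadzhi-Manich 2023). Using this fact saves a logarithm but leaves the rest of the argument in place. We know of no simpler earlier proof.

For explicitly listed neighborhoods, Orlin et al. (2004, Section 4.3) describe an easier method, which they credit to a referee: accept only moves that improve the cost by a fixed factor. Our proof makes an argument of this kind work with an oracle.

The idea of biasing an oracle toward the current solution comes from the geometric scaling method of Schulz and Weismantel (2002). On 0/1 problems, that method penalizes the Hamming distance from the current solution and halves the penalty whenever the oracle fails; see Le Bodic et al. (2018) and Deza and Pokutta (2026). Braun, Pokutta, and Zink (2017) use a similar penalty, recomputed at every step, to implement a weak separation oracle. These works use oracles that search the entire feasible set. Our discount is a one-sided, truncated form of the penalty, tied to the current cost. Our count of moves follows the familiar pattern of fixing one variable at a time, as in Tardos (1985).

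**Our Results.** Section 2 proves (1.1) in the same oracle model, using a different algorithm with a single loop. Correctness is one chain of inequalities. One identity shows that every move lowers the true cost by a fixed fraction, and both terms of the minimum in (1.1) follow from that. No outside result is used. The algorithm is also monotone in the true cost, which the original need not be.

Section 3 is not needed for this proof. It gives a variant whose number of calls is linear in $n$ for fixed ε. It also treats approximation guarantees, other oracles, and maximization.

## 2. An ε-Local Optimization Scheme with a Single Loop

Put $\eta:=\varepsilon/(1+\varepsilon)$, so that $1-\eta=1/(1+\varepsilon)$. The algorithm, shown in Figure 1, lowers the cost of each element of the current solution by $q$, stopping at zero. It then asks the oracle for a better neighbor. Every vector $w$ that it submits is integral and satisfies $0\le w\le c$.

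> **Input:** Costs $c$; subroutine IMPROVE; a solution $S^0\in\mathcal F$; accuracy $\varepsilon>0$.
>
> **Step 1:** Set $S:=S^0$.
>
> **Step 2:** Set $q:=\lfloor \eta\,c(S)/n\rfloor$ and
> $$w_e:=\begin{cases}\max\{c_e-q,\,0\}&\text{if }e\in S,\\ c_e&\text{if }e\notin S.\end{cases}$$
>
> **Step 3:** If IMPROVE$(S,w)$ returns a neighbor $T$, set $S:=T$ and go to Step 2. Otherwise output $S$.

FIGURE 1. Algorithm **Discounted Search**

**Theorem 2.1.** *The output of Discounted Search is an ε-local optimum.*

*Proof.* When the algorithm stops, every $T\in N(S)$ satisfies
$$\frac{c(S)}{1+\varepsilon}=(1-\eta)\,c(S)\le c(S)-nq\le w(S)\le w(T)\le c(T).\qquad\square$$

We turn to the running time. A *move* is a replacement of $S$ by $T$ in Step 3.

**Lemma 2.2.** *Every move satisfies $c(S)-c(T)\ge q+1>\eta\,c(S)/n$.*

*Proof.* Since $w(T)<w(S)$ and $w\ge0$, some element of $S\setminus T$ has $w_e>0$. That element received the full discount, $c_e-w_e=q$. As $c-w$ is nonnegative and vanishes outside $S$,
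$$c(S)-c(T)=\bigl(w(S)-w(T)\bigr)+\sum_{e\in S\setminus T}(c_e-w_e)\ \ge\ 1+q.\qquad\square$$

**Theorem 2.3.** *For every $\varepsilon>0$, Discounted Search finds an ε-local optimum after at most*
$$\min\Bigl\{\frac n\eta\ln K^0,\ \ n\Bigl\lceil\frac n\eta\ln n\Bigr\rceil\Bigr\}$$
*moves. For $\varepsilon\le1$, its running time is therefore bounded by (1.1).*

*Proof.* By Lemma 2.2, any $t\ge1$ consecutive moves multiply the cost by less than $\exp(-t\eta/n)$. The cost starts at $K^0$ and is always at least 1, which gives the first bound.

For the second bound, cut the run into blocks of $\lceil(n/\eta)\ln n\rceil$ moves. Suppose a complete block starts at $S$, and let $e$ be a most expensive element of $S$. From the end of that block onward, the cost of the whole current solution is less than $c(S)/n\le c_e$, so $e$ never appears again. Thus each complete block eliminates a new element. The output is nonempty, so there are at most $n-1$ complete blocks, followed by at most one incomplete block.

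Finally, there is one more call than there are moves, each call is prepared with $O(n)$ operations, and $1/\eta\le2/\varepsilon$ when $\varepsilon\le1$. □

**Corollary 2.4.** *Every problem in PLS of the linear form described in Section 1 admits a fully polynomial-time ε-local optimization scheme in which each move lowers the true cost.*

The elimination argument also removes Goemans' lemma from the analysis of the original algorithm. There, the cost of the solution that opens a phase is at most half that of its predecessor. Hence every $\lfloor\log_2n\rfloor+1$ phases exclude a new element from all later opening solutions, and there are $O(n\log n)$ phases.

## 3. Extensions and Variants

### 3.1. A Linear Number of Calls.

The total discount granted in Step 2 is
$$D(q):=\sum_{e\in S}\min\{c_e,q\}=c(S)-w(S),$$
which can be far below $nq$. We can therefore afford to let $q$ be the *largest integer with $D(q)\le\eta\,c(S)$*. This integer exists because $D(0)=0$ and $D(q)=c(S)$ for $q\ge c_{\max}$. The function $D$ is nondecreasing and piecewise linear, with breakpoints at the costs. Once the costs have been sorted, a single scan finds $q$ in $O(n)$ operations.

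**Theorem 3.1.** *With this choice of $q$, Discounted Search outputs an ε-local optimum. Its number of moves satisfies the bounds of Theorem 2.3 and is also at most*
$$\frac{2n}{\eta}\Bigl(1+\ln\frac4\eta\Bigr),$$
*which is $O(n\varepsilon^{-1}\log(2/\varepsilon))$ for $\varepsilon\le1$.*

*Proof.* We still have $(1-\eta)c(S)\le w(S)$, and the new $q$ is at least the old one. Hence correctness, Lemma 2.2, and the earlier bounds on the number of moves carry over.

Number the elements so that $c_1\le\dots\le c_n$, and let $P_j:=c_1+\dots+c_j$, with $P_0:=0$. Consider a move from a solution $S$ of cost $x$ to one of cost $x-g$. Lemma 2.2 gives $g\ge q+1$, so $D(g)>\eta x$ by the choice of $q$.

Let $k$ be the largest index with $P_k\le\eta x/2$, and let $m$ be the number of elements of $S$ with index greater than $k$. Then
$$\eta x<D(g)\le P_k+mg\le\eta x/2+mg,$$
so $mg/x>\eta/2$. Charge $g/x$ to each of the indices $k+1,\dots,k+m$. In this way every move distributes a total charge of more than $\eta/2$.

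The $m$ elements just counted cost at least $c_{k+1}+\dots+c_{k+m}$ together, so $P_{k+m}\le P_k+x\le2x$. Also $P_{k+1}>\eta x/2$. It follows that an index $j$ is charged only by moves with
$$P_j/2\le x<2P_j/\eta.$$
The moves that start in this range are consecutive. For all but the last of them, the bounds $g/x\le\ln x-\ln(x-g)$ telescope to at most $\ln(4/\eta)$. The last has $g/x\le1$. So each of the $n$ indices receives at most $1+\ln(4/\eta)$, and the claim follows. □

For fixed ε, no method that walks from neighbor to neighbor can make do with a sublinear number of moves. To see this, let the feasible solutions be the singletons, with $c_j=\lceil2+\varepsilon\rceil^j$. Put $N(\{1\})=\{\{1\}\}$ and $N(\{j\})=\{\{j\},\{j-1\}\}$ for $j>1$. The only ε-local optimum is $\{1\}$, which is $n-1$ moves away from $\{n\}$.

### 3.2. Global Guarantees and Approximate Oracles.

With either choice of $q$, we have $c(S)\le(1+\varepsilon)w(S)$ and $w\le c$. Consequently, for any $T\in\mathcal F$ and $\alpha\ge1$,
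$$w(S)\le\alpha\,w(T)\quad\Longrightarrow\quad c(S)\le\alpha(1+\varepsilon)\,c(T).\tag{3.1}$$
This recovers two further conclusions of Orlin et al. (2004, Sections 4.1 and 4.2).

First, suppose that for every nonnegative integer cost vector, each local optimum is within a factor α of the global optimum. By (3.1), the output is then within a factor $\alpha(1+\varepsilon)$ of the optimum. Exact neighborhoods are the case $\alpha=1$.

Second, suppose that the oracle either returns a strictly better neighbor or certifies only that $w(S)\le(1+\delta)w(T)$ for all $T\in N(S)$. Lemma 2.2 and the bounds on the number of moves are unaffected. If the algorithm is run with accuracy $\varepsilon/(1+\delta)$, then (3.1) shows that it outputs a $(\delta+\varepsilon)$-local optimum.

### 3.3. Oracles That Reject Zero Costs.

Discounting may create zero coefficients, and even feasible solutions of weight zero. If an implementation of IMPROVE does not allow this, one can use a surcharge instead. Put $w_e:=c_e$ for $e\in S$ and $w_e:=c_e+\eta\,c(S)/n$ for $e\notin S$. This vector is rational, as are the rounded vectors of Orlin et al., and denominators are cleared before the call.

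At termination, $c(S)=w(S)\le w(T)\le c(T)+\eta\,c(S)$ for all $T\in N(S)$, so $S$ is an ε-local optimum. A move that inserts $i$ elements multiplies the cost by less than $1-i\eta/n$. Every move deletes an element, so $t$ consecutive moves make at least $t-n$ insertions. They therefore multiply the cost by less than $\exp(-(t-n)\eta/n)$.

The proof of Theorem 2.3 now applies with $n$ added to the first bound and to the block length. The asymptotic number of calls is the same.

### 3.4. Maximization Problems.

Here the goal is $c(T)\le(1+\varepsilon)c(S)$ for all $T\in N(S)$. Take $q:=\lfloor\varepsilon\,c(S)/n\rfloor$ and discount the elements *outside* $S$. At termination,
$$c(T)\le w(T)+nq\le w(S)+nq\le(1+\varepsilon)\,c(S)\qquad\text{for all }T\in N(S).$$

The proof of Lemma 2.2, with $S$ and $T$ exchanged, shows that each move multiplies the value by more than $1+\varepsilon/n$. The value never exceeds $nc_{\max}$, so there are $O(n\varepsilon^{-1}\log(nc_{\max}))$ moves.

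Moreover, a block of $O(n\varepsilon^{-1}\log n)$ moves multiplies the value by more than $n$. The most valuable element of the solution that ends such a block cannot belong to any solution visited up to the start of the block. Hence there are at most $n$ complete blocks, and $O(n^2\varepsilon^{-1}\log n)$ moves.
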